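\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\def\mR{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Short Proofs for the Existence of Discrete Time Reverse Diffusions and the Nonexistence of Input-Affine Ones}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dasgupta, Anderson and Mudumbai recently showed how to reverse a nonlinear stochastic difference equation directly, and proved that for many non-Gaussian states a linear equation with Gaussian noise has no input-affine reversal. This paper gives short, self-contained proofs of both results. The second is reduced to Liouville's theorem on harmonic functions by averaging the conditional variance of the state over a suitable set of directions. The argument needs no hypothesis on the asymptotic behavior of this variance or on the size of the coefficients. It therefore also proves their conjecture for square input matrices: input-affine reversal is possible precisely when the initial state is Gaussian.
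\end{abstract}

\section{Introduction}

Diffusion based generative models corrupt data with noise in many small steps and then learn to undo those steps, \cite{Ho}, \cite{Song}. Their usual justification passes through the reversal of stochastic differential equations, \cite{Anderson}, although the algorithms run in discrete time. For a linear system with Gaussian state, a discrete-time reversal has long been available, \cite{VK}.

Dasgupta, Anderson and Mudumbai, \cite{DAM}, treat the general forward diffusion
\begin{equation}\label{forward}
x_{k+1}=f_k(x_k,u_k),\quad k_0\le k\le k_f,
\end{equation}
with state $x_k\in\mR^n$ and white noise $u_k\in\mR^m$. They construct a model
\begin{align}
x_k&=a_{k+1}(x_{k+1},v_{k+1}),\label{backward}\\
v_{k+1}&=h_{k+1}(x_{k+1},u_k),\label{noise}
\end{align}
which retraces the same sample paths and is driven by a white noise independent of the present and future states. Their construction is adapted in \cite{Mo} to reversal conditioned on the initial state.

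The hardest part of \cite{DAM} concerns the linear system
\begin{equation}\label{linear}
x_{k+1}=F_kx_k+G_ku_k,\quad u_k\sim N(0,I).
\end{equation}
The continuous-time theory suggests looking for a reverse model that is \textit{input-affine}:
\begin{equation}\label{affine}
x_k=A_{k+1}(x_{k+1})+B_{k+1}(x_{k+1})v_{k+1}.
\end{equation}
It is shown in \cite{DAM} that this forces the state to be Gaussian in two situations. In the first, the state is scalar and its density and the coefficients are three times differentiable. In the second, $G_k$ is square, the noise coefficient and its inverse are bounded, and a conditional covariance converges uniformly along a family of parallel rays. A separate asymptotic analysis verifies the last condition for finite Gaussian mixtures. Together these arguments take about a dozen lemmas, and the general statement is left as a conjecture.

Our idea is the following. Under \eqref{affine}, the conditional laws of $x_k$ given $x_{k+1}$ are affine images of one law. We exhibit a bounded set that all the associated linear maps carry to the same image. Averaging over this set shows that a weighted trace of the conditional covariance is constant. That covariance is a Hessian, so Liouville's theorem makes the whole matrix constant, and the state is Gaussian. Under the boundedness hypothesis of \cite{DAM} the set can be written down at once, and \textit{the condition along rays is never needed}. One more lemma removes the boundedness hypothesis too.

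Several ingredients come from earlier work. Our existence proof uses the construction and the whiteness argument of \cite{DAM}; the saving there is that independence is read off directly, as in \cite{Rosenblatt}, without characteristic functions or a change of variables in the density. The covariance identity \eqref{hess} below is also in \cite[Section VII]{DAM}, and we rederive it. The scalar case is closely related to classical characterizations of exponential families generated by transformation groups, \cite{Ferguson}, \cite{BP}. In geometric terms \eqref{hess} says that a Hessian metric is homogeneous. The structure of such metrics was determined by Shima, \cite{Shima}, and the rigidity we need should be regarded as an elementary instance of that theory, none of which is used here. Applying Liouville's theorem to a Hessian of constant trace is standard; an argument of this kind for Gaussian denoising appears in \cite[Appendix F]{Liu}.

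Section \ref{sprel} states the problem. Section \ref{sform} reduces it to a single time step, and Section \ref{scons} constructs a reverse diffusion. Section \ref{slin} proves the main theorem, on input-affine reversal. Section \ref{sex} has two examples, and Section \ref{sconc} concludes.

\section{Problem Statement and Preliminaries}\label{sprel}

All functions are Borel measurable, and $\|\cdot\|$ is the Euclidean norm. We work under the following part of the hypotheses of \cite{DAM}.

\begin{assumption}\label{ass}
For $k_0\le k\le k_f$:
\begin{enumerate}
\item For every $u$, the map $f_k(\cdot,u)$ has an inverse $g_{k+1}(\cdot,u)$. Both $f_k$ and $g_{k+1}$ are continuously differentiable ($C^1$).
\item The pair $(x_{k+1},u_k)$ has an everywhere positive probability density function (pdf).
\item The vectors $x_{k_0},u_{k_0},\dots,u_{k_f}$ are jointly independent.
\end{enumerate}
\end{assumption}

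In \eqref{linear}, the first condition makes $F_k$ nonsingular. As in \cite{DAM}, we also take $G_k$ to have rank $m$.

\medskip\noindent
\textbf{Problem Statement:} Choose $a_{k+1}$ and $h_{k+1}$ so that: 1) the map $(x_k,u_k)\mapsto(x_{k+1},v_{k+1})$ is a bijection onto its range, and \eqref{backward} holds for every value of $(x_k,u_k)$; 2) $v_k$ is independent of $x_i$ whenever $i\ge k$; 3) the $v_k$ are jointly independent.
\medskip

A solution is called a \textit{reverse diffusion}. In \cite{DAM} the maps $a_{k+1}$ and $h_{k+1}$ are also taken to be $C^1$. We track this property separately. The existence results say when it holds, and the nonexistence result does not need it.

\section{Reduction to a single time step}\label{sform}

The first lemma contains \cite[Theorem 1]{DAM}.

\begin{lemma}\label{lstep}
Under Assumption \ref{ass}, suppose for each $k$ that $v_{k+1}$ in \eqref{noise} is independent of $x_{k+1}$, and that for every $x$ the map $h_{k+1}(x,\cdot)$ is one-to-one, with inverse $\psi_{k+1}(x,\cdot)$. Then
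\[
a_{k+1}(x,v)=g_{k+1}(x,\psi_{k+1}(x,v))
\]
defines a reverse diffusion, and $a_{k+1}$ is $C^1$ if $\psi_{k+1}$ is.
\end{lemma}
\begin{proof}
The two maps
\[
(x_k,u_k)\mapsto(x_{k+1},u_k)\mapsto(x_{k+1},v_{k+1})
\]
are undone by $g_{k+1}$ and $\psi_{k+1}$ respectively. This gives 1), and the smoothness claim is the chain rule.

The pair $(v_k,x_k)$ is a function of $x_{k_0},u_{k_0},\dots,u_{k-1}$, and its members are independent. So $v_k$, $x_k$ and $(u_k,\dots,u_{k_f})$ are jointly independent. The last two determine every $x_i$ with $i\ge k$ and every $v_j$ with $j>k$. Hence $v_k$ is independent of all these taken together. This gives 2) and, by induction on $k$, also 3).
\end{proof}

For the linear system we obtain the criterion of \cite[Theorem 2]{DAM}.

\begin{theorem}\label{tcrit}
Under Assumption \ref{ass}, the system \eqref{linear} has an input-affine reverse diffusion iff for each $k$ there are a vector function $C$ and an everywhere nonsingular $m\times m$ matrix function $D$ such that
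\begin{equation}\label{CD}
v_{k+1}=C(x_{k+1})-D(x_{k+1})u_k
\end{equation}
is independent of $x_{k+1}$. The same holds with all maps required to be $C^1$.
\end{theorem}
\begin{proof}
Drop the time indices. Given $C$ and $D$, Lemma \ref{lstep} yields
\[
a(x,v)=F^{-1}\left(x-GD^{-1}(x)(C(x)-v)\right),
\]
which is affine in $v$. Conversely, let $G^+$ be a left inverse of $G$. Substituting \eqref{affine} in \eqref{linear} gives, for all $x$ and $u$,
\[
u=G^+(x-FA(x))-G^+FB(x)h(x,u).
\]
As $u$ is arbitrary, the square matrix $G^+FB(x)$ is onto. Call its inverse $D(x)$ and solve for $h$ to get \eqref{CD}. Independence is part of requirement 2). Both passages preserve the $C^1$ property.
\end{proof}

\section{Construction of a reverse diffusion}\label{scons}

Fix $k$, write $X=x_{k+1}$ and $U=u_k$, and denote entries by superscripts. Let $p_i$ be the pdf of $(X,U^{(1)},\dots,U^{(i)})$ obtained by integrating the joint pdf, for $0\le i\le m$. The conditional cumulative distribution function (cdf) of $U^{(i)}$ given $X$ and the preceding entries is
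\begin{equation}\label{cdf}
h^{(i)}(x,u)=\int_{-\infty}^{u^{(i)}}
\frac{p_i(x,u^{(1)},\dots,u^{(i-1)},s)}{p_{i-1}(x,u^{(1)},\dots,u^{(i-1)})}\,ds .
\end{equation}
On the null set where the denominator is infinite, use the standard Gaussian pdf as the integrand.

\begin{theorem}\label{texist}
Under Assumption \ref{ass}, the choice $h_{k+1}=(h^{(1)},\dots,h^{(m)})$ yields a reverse diffusion for \eqref{forward}, with noise uniform on $(0,1)^m$. If the cdfs \eqref{cdf} are $C^1$, with the integrands as their derivatives in $u^{(i)}$, then $a_{k+1}$ is $C^1$ as well.
\end{theorem}
\begin{proof}
The integrand is positive, so $h^{(i)}$ is a continuous, strictly increasing function of $u^{(i)}$ with range $(0,1)$. Thus $v=h_{k+1}(x,u)$ can be solved uniquely for $u^{(1)},u^{(2)},\dots$ in turn, which defines $\psi_{k+1}$.

A random variable substituted in its own continuous cdf is uniform. So $V^{(i)}=h^{(i)}(X,U)$ is conditionally uniform given $(X,U^{(1)},\dots,U^{(i-1)})$, and is therefore independent of $(X,V^{(1)},\dots,V^{(i-1)})$. Hence $X,V^{(1)},\dots,V^{(m)}$ are jointly independent, and Lemma \ref{lstep} applies.

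In the $C^1$ case $\partial h_{k+1}/\partial u$ is triangular with positive diagonal, so $\psi_{k+1}$ is $C^1$ by the implicit function theorem.
\end{proof}

This contains \cite[Theorem 4]{DAM}. Smoothness enters as a hypothesis, just as it does in \cite[Theorem 1]{DAM}. Applying the inverse Gaussian cdf to each entry makes the reverse noise $N(0,I)$, as is done in \cite{Mo}.

\section{Linear forward processes and the nonexistence of input-affine reversals}\label{slin}

Consider \eqref{linear} with $G_k$ square. The substitutions
\begin{equation}\label{subst}
Z=G_k^{-1}F_kx_k,\quad U=u_k,\quad X=G_k^{-1}x_{k+1}
\end{equation}
turn one forward step into $X=Z+U$. The main theorem is the following.

\begin{theorem}\label{tmain}
Let $Z\in\mR^n$ have a pdf, let $U\sim N(0,I)$ be independent of $Z$, and put $X=Z+U$. Suppose that almost surely
\begin{equation}\label{ZAB}
Z=A(X)+B(X)V,
\end{equation}
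where $A:\mR^n\to\mR^n$, $B:\mR^n\to\mR^{n\times n}$, and $V\in\mR^n$ is independent of $X$. Then $Z$ is Gaussian.
\end{theorem}

In \cite[Section VII]{DAM} the hypothesis is written $V=C(X)+D(X)U$ with $D$ nonsingular. This is \eqref{ZAB} with $B=-D^{-1}$ and $A(x)=x+D^{-1}(x)C(x)$.

Section \ref{sknown} derives the one identity we need. Sections \ref{sscalar} and \ref{svec} deduce from it the scalar and vector theorems of \cite{DAM}. Section \ref{sgen} is needed only to go beyond them, to unbounded $B$.

\subsection{Some known identities}\label{sknown}

Define
\begin{equation}\label{K}
K(x)=\log E\left[e^{x^{\top}Z-\|Z\|^2/2}\right]\le\tfrac12\|x\|^2 .
\end{equation}
Being the logarithm of an everywhere finite Laplace transform, $K$ is smooth. The pdf of $X$ is $(2\pi)^{-n/2}e^{K(x)-\|x\|^2/2}>0$, and by Bayes' rule that of $Z$ given $X=x$ is
\begin{equation}\label{bayes}
p(z|x)=p_Z(z)\,e^{x^{\top}z-\|z\|^2/2-K(x)} .
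\end{equation}
The cumulant generating function (CGF) of this pdf is $t\mapsto K(x+t)-K(x)$. Its mean is therefore $\nabla K(x)$ and its covariance is
\[
\Sigma(x):=\nabla^2K(x),
\]
as in \cite{Esposito}, \cite{Hatsell}. The covariance of a pdf is positive definite, so $K$ is convex.

\textit{To prove Theorem \ref{tmain} it suffices to show that $\Sigma$ is constant.} For then $p(\cdot|0)$ has a quadratic CGF and is Gaussian. By \eqref{bayes}, the pdf $p_Z$ is almost everywhere the exponential of a quadratic, and so is Gaussian too.

\begin{lemma}\label{lid}
Under the hypotheses of Theorem \ref{tmain}, there are a smooth $L:\mR^n\to\mR$ and nonsingular matrices $T_x$ such that for all $x,t\in\mR^n$,
\begin{align}
K(x+t)&=K(x)+t^{\top}\nabla K(x)+L(T_xt),\label{id}\\
\Sigma(x+t)&=T_x^{\top}\,\nabla^2L(T_xt)\,T_x,\label{hess}\\
\Sigma(x)&=T_x^{\top}T_x.\label{gram}
\end{align}
\end{lemma}
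\begin{proof}
As $V$ is independent of $X$, the vector $A(x)+B(x)V$ has the pdf \eqref{bayes} for almost every $x$. For such $x$ the matrix $B(x)$ must be nonsingular, so $V$ has an everywhere finite CGF and a positive definite covariance. Absorbing a fixed affine map into $A$ and $B$, we may assume that $V$ has mean zero and covariance $I$.

Let $L$ be the CGF of $V$, and put $T_x=B^{\top}(x)$ at these $x$. Comparing means gives $A(x)=\nabla K(x)$, comparing covariances gives \eqref{gram}, and comparing CGFs gives \eqref{id}.

Any other $x$ is a limit of such points $y_j$. By \eqref{gram} the $T_{y_j}$ are bounded; let $T_x$ be a subsequential limit. Then \eqref{id} and \eqref{gram} persist, and \eqref{gram} makes $T_x$ nonsingular. Differentiating \eqref{id} twice in $t$ gives \eqref{hess}.
\end{proof}

\subsection{The scalar case}\label{sscalar}

\noindent\textbf{Proof of Theorem \ref{tmain} for $n=1$:}
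By Lemma \ref{lid}, $\Sigma(x)=T_x^2$ and $\Sigma'(x)=T_x^3L'''(0)$. The derivative of $\Sigma^{-1/2}$ therefore has the constant modulus $|L'''(0)|/2$. Being continuous, this derivative is constant. So $\Sigma^{-1/2}$ is affine and positive on all of $\mR$, and hence constant.\hfill$\square$

\subsection{The vector case with bounded coefficient}\label{svec}

The next lemma is the heart of the proof. It uses the classical device of replacing an invariant set by its ellipsoid of inertia. It also uses Liouville's theorem, in the form that a positive harmonic function on $\mR^n$ is constant, \cite[Chapter 3]{ABR}.

\begin{lemma}\label{lavg}
In the setting of Lemma \ref{lid}, suppose there is a compact set $S\subset\mR^n$ with nonempty interior whose image $T_xS$ is the same for all $x$. Then $\Sigma$ is constant.
\end{lemma}
\begin{proof}
Let $\theta$ be uniformly distributed on $S$. The matrix $Q=E[\theta\theta^{\top}]$ is positive definite. The vector $T_x\theta$ is uniform on $T_xS$, so its law does not depend on $x$. By \eqref{gram}, neither does
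\[
\tr\left(Q\nabla^2K(x)\right)=E\left[\theta^{\top}\Sigma(x)\theta\right]=E\|T_x\theta\|^2 .
\]
Differentiate twice in a direction $e\ne0$. The positive function $\phi(x)=e^{\top}\Sigma(x)e$ then obeys $\tr(Q\nabla^2\phi)=0$. So $y\mapsto\phi(Q^{1/2}y)$ is harmonic, and hence constant. As $e$ is arbitrary, $\Sigma$ is constant.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{tmain} for bounded $B$:}
By \eqref{gram}, $\Sigma$ is bounded. Hence the closed set
\[
S=\{t:\ t^{\top}\Sigma(y)t\le1\ \text{ for all } y\in\mR^n\}
\]
contains a ball. It is bounded because $\Sigma(0)$ is positive definite. Writing $y=x+T_x^{-1}s$ and using \eqref{hess},
\[
T_xS=\{w:\ w^{\top}\nabla^2L(s)w\le1\ \text{ for all } s\in\mR^n\},
\]
which does not depend on $x$. Lemma \ref{lavg} applies.\hfill$\square$
\medskip

The vector theorem of \cite{DAM} assumes, among other things, that $D^{-1}=-B$ is bounded. So that theorem and its application to Gaussian mixtures are now proved.

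\subsection{The vector case with arbitrary coefficient}\label{sgen}

Without a bound on $B$, we take the set $S$ from the growth of $K$ at infinity. Define
\[
\gamma_K(t)=\limsup_{r\to\infty}\frac{K(rt)}{r^2},\qquad
\gamma_L(t)=\limsup_{r\to\infty}\frac{L(rt)}{r^2}.
\]
The last part of the next proof rescales at an extremal point, a technique familiar from Zalcman's lemma, \cite{Zalcman}.

\begin{lemma}\label{lgrowth}
In the setting of Lemma \ref{lid}: (i) $\gamma_K$ is finite and continuous, with $\gamma_K(ct)=c^2\gamma_K(t)$ for $c>0$; (ii) $\gamma_K(t)=\gamma_L(T_xt)$ for all $x$ and $t$; (iii) $\gamma_K(e)>0$ for all $e\ne0$.
\end{lemma}
\begin{proof}
(i) The convex function $K$ lies above a tangent plane, so \eqref{K} gives $0\le\gamma_K(t)\le\|t\|^2/2$. A finite upper limit of convex functions is convex, and hence continuous. The scaling rule follows from the definition.

(ii) For fixed $x,y$ and $0<\lambda<1$, convexity gives
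\[
K(x+rt)\le\lambda K\left(y+\frac{r}{\lambda}t\right)+(1-\lambda)K\left(\frac{x-\lambda y}{1-\lambda}\right).
\]
Divide by $r^2$, let $r\to\infty$, and then let $\lambda\to1$. Since $x$ and $y$ can be exchanged, $\limsup_{r\to\infty}K(x+rt)/r^2$ does not depend on $x$. It equals $\gamma_K(t)$ at $x=0$, and it equals $\gamma_L(T_xt)$ by \eqref{id}. In particular $\gamma_L$ is also finite and continuous.

(iii) The second derivative of $r\mapsto K(re)$ is $q(r)=e^{\top}\Sigma(re)e>0$. So it suffices to show that $\inf_{r\ge0}q(r)>0$. Suppose not. Let $r_j$ minimize $q$ on $[0,j]$, and put
\[
\sigma_j=\sqrt{q(r_j)}\to0,\qquad w_j=-T_{r_je}\,e/\sigma_j .
\]
By \eqref{gram} the $w_j$ are unit vectors, and along a subsequence $w_j\to w$. Taking $x=r_je$ and $t=-se/\sigma_j$ in \eqref{hess} gives, for $0\le s\le r_j\sigma_j$,
\[
w_j^{\top}\nabla^2L(sw_j)w_j=\frac{q(r_j-s/\sigma_j)}{q(r_j)}\ge1 .
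\]
At $s=r_j\sigma_j$ this ratio is $q(0)/q(r_j)$, which tends to infinity. As $\nabla^2L$ is bounded on bounded sets, $r_j\sigma_j\to\infty$. Passing to the limit, $w^{\top}\nabla^2L(sw)w\ge1$ for all $s\ge0$. Hence $\gamma_L(w_j)$ converges to the finite number $\gamma_L(w)\ge1/2$. But by (ii),
\[
\gamma_L(w_j)=\gamma_K(-e)/\sigma_j^2 ,
\]
which is either identically zero or tends to infinity. This is a contradiction.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{tmain}:}
By (i) and (iii) of Lemma \ref{lgrowth}, the set $S=\{\gamma_K\le1\}$ is compact and contains a ball. By (ii), $T_xS=\{\gamma_L\le1\}$ for every $x$. So $\Sigma$ is constant by Lemma \ref{lavg}, and $Z$ is Gaussian.\hfill$\square$
\medskip

We can now settle the conjecture of \cite{DAM} for square input matrices.

\begin{corollary}\label{cconj}
Consider \eqref{linear} under Assumption \ref{ass}, with every $G_k$ square. An input-affine reverse diffusion exists iff $x_{k_0}$ is Gaussian. If $x_{k_0}$ is not Gaussian, then there is no $k$ at which \eqref{affine} holds with $v_{k+1}\in\mR^n$ independent of $x_{k+1}$.
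\end{corollary}
\begin{proof}
Suppose there is such a $k$. The state $x_k$ has a pdf, being the image of $(x_{k+1},u_k)$ under a surjective linear map. By \eqref{subst} and Theorem \ref{tmain}, $x_k$ is Gaussian. Now $x_k=Mx_{k_0}+W$, with $M$ nonsingular and $W$ Gaussian (or zero) and independent of $x_{k_0}$. Dividing characteristic functions shows that $x_{k_0}$ is Gaussian.

Conversely, if $x_{k_0}$ is Gaussian then $(x_{k+1},u_k)$ is jointly Gaussian. So $E[u_k|x_{k+1}]$ is affine in $x_{k+1}$, and the error $E[u_k|x_{k+1}]-u_k$ is independent of $x_{k+1}$. Theorem \ref{tcrit} applies with $D=I$.
\end{proof}

\section{Two examples}\label{sex}

Corollary \ref{cconj} covers every Gaussian mixture that is not itself Gaussian. The simplest one displays the obstruction. If $Z$ is an equal mixture of $N(\mu,1)$ and $N(-\mu,1)$, then
\[
K(x)=K(0)+\frac{x^2}{4}+\log\cosh\frac{\mu x}{2}.
\]
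Hence
\[
\gamma_K(t)=\frac{t^2}{4},\qquad
\Sigma(x)=\frac12+\frac{\mu^2}{4\cosh^2(\mu x/2)} .
\]
The conditional laws all have the same Gaussian rate of decay, but for $\mu\ne0$ their variances differ. An affine map cannot change the variance without changing this rate.

The second example shows that $G_k$ cannot be allowed to be tall in Corollary \ref{cconj}. Take $n=2$, $m=1$, $F_k=I$ and $G_k=[1,0]^{\top}$. Let the entries of $x_{k_0}$ be independent, the first Gaussian and the second with any smooth, positive, non-Gaussian pdf. The second entry never changes, and the first has a linear reversal. So an input-affine reverse diffusion exists although $x_{k_0}$ is not Gaussian.

\section{Conclusion}\label{sconc}

The existence of a discrete-time reverse diffusion rests on the uniformity of a variable substituted in its own conditional cdf. For a linear system with Gaussian noise and square input matrix, an input-affine reversal makes the conditional variances of the state positive harmonic functions in suitable coordinates. They are then constant, and the state is Gaussian.

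Two questions are not addressed here. One is whether a controllability condition restores Corollary \ref{cconj} for tall input matrices, since our counterexample has an uncontrollable mode. The other is whether a state that admits an approximately input-affine reversal must be close to Gaussian.

\begin{thebibliography}{99}

\bibitem{Ho} J. Ho, A. Jain, and P. Abbeel, ``Denoising diffusion probabilistic models,'' in \emph{Advances in Neural Information Processing Systems}, vol. 33, 2020.

\bibitem{Song} Y. Song, J. Sohl-Dickstein, D. P. Kingma, A. Kumar, S. Ermon, and B. Poole, ``Score-based generative modeling through stochastic differential equations,'' in \emph{Int. Conf. Learning Representations}, 2021.

\bibitem{Anderson} B. D. O. Anderson, ``Reverse-time diffusion equation models,'' \emph{Stochastic Process. Appl.}, vol. 12, pp. 313--326, 1982.

\bibitem{VK} G. Verghese and T. Kailath, ``A further note on backwards Markovian models,'' \emph{IEEE Trans. Inf. Theory}, vol. 25, pp. 121--124, 1979, with a correction in the same volume.

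\bibitem{DAM} S. Dasgupta, B. D. O. Anderson, and R. Mudumbai, ``Reverse-time diffusion processes for discrete time linear and nonlinear systems with non-Gaussian noise,'' arXiv:2607.23947, 2026.

\bibitem{Mo} Y. Mo, W. Zhou, and S. Dasgupta, ``A theoretical perspective on denoising diffusion probabilistic models: The denoising process as an exact reverse-time diffusion,'' arXiv:2611.39256, 2026.

\bibitem{Rosenblatt} M. Rosenblatt, ``Remarks on a multivariate transformation,'' \emph{Ann. Math. Statist.}, vol. 23, pp. 470--472, 1952.

\bibitem{Ferguson} T. S. Ferguson, ``Location and scale parameters in exponential families of distributions,'' \emph{Ann. Math. Statist.}, vol. 33, pp. 986--1001, 1962.

\bibitem{BP} R. Borges and J. Pfanzagl, ``One-parameter exponential families generated by transformation groups,'' \emph{Ann. Math. Statist.}, vol. 36, pp. 261--271, 1965.

\bibitem{Shima} H. Shima, ``Homogeneous Hessian manifolds,'' \emph{Ann. Inst. Fourier}, vol. 30, no. 3, pp. 91--128, 1980.

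\bibitem{Liu} K. Liu, ``Can one regularizer reproduce posterior means at two noise levels?'' arXiv:2609.13926, 2026.

\bibitem{Esposito} R. Esposito, ``On a relation between detection and estimation in decision theory,'' \emph{Inf. Control}, vol. 12, pp. 116--120, 1968.

\bibitem{Hatsell} C. Hatsell and L. Nolte, ``Some geometric properties of the likelihood ratio,'' \emph{IEEE Trans. Inf. Theory}, vol. 17, pp. 616--618, 1971.

\bibitem{ABR} S. Axler, P. Bourdon, and W. Ramey, \emph{Harmonic Function Theory}, 2nd ed. New York: Springer, 2001.

\bibitem{Zalcman} L. Zalcman, ``A heuristic principle in complex function theory,'' \emph{Amer. Math. Monthly}, vol. 82, pp. 813--817, 1975.

\end{thebibliography}

\end{document}
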